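# Two Sign Restrictions Can Make the Standard One-Sided Confidence Interval Inadmissible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketz and McCloskey (2021) use the known signs of nuisance parameters to shorten a one-sided confidence interval when those parameters are small, at a cost of about 3% in expected excess length when they are large. We ask whether some such cost is necessary. We work in the normal model with known covariance matrix and measure length by the expected positive part of the excess. With one sign restriction a cost is necessary: the standard interval is admissible, and any gain is at most a constant times a positive power of the cost. With two restrictions it need not be. Under an explicit condition on the covariance matrix, we construct a valid interval with strictly smaller expected excess length than the standard one at every parameter value. For a treatment effect in a balanced $2^K$ factorial design in which all interactions with that treatment are known to be non-positive, the standard interval is admissible for $K=2$ and inadmissible for $K\ge3$. For $K\ge5$, a dominating 95% interval is within a factor of two of the best possible when these interactions vanish. Its gain there exceeds 50% for $K=5$ and 90% for $K=10$. Our conditions leave some covariance matrices undecided.

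**Keywords:** confidence intervals, sign restrictions, admissibility, excess length, factorial designs

## 1 Introduction

Suppose that an experimenter wants a lower confidence bound for the effect of a treatment, and knows the signs of some other coefficients in her regression. She may know, for instance, that the treatments under study are substitutes, so that their interactions are not positive. Ketz and McCloskey (2021), henceforth KM, show how to turn such knowledge into a confidence interval (CI) that can be much shorter than the standard one when the signed coefficients are near zero. To pay for this, they raise the standard critical value, from 1.645 to 1.695 at the 95% level. An experimenter whose signed coefficients are large is therefore slightly worse off for having used what she knows. In this paper, we study whether she has to be.

We work in KM's normal model with known covariance matrix, at confidence levels above one half. Our criterion is the expected positive part of the distance from the lower bound to the true parameter. We first show that if the increase in length must be capped in *every sample*, then KM's CI is exactly optimal at zero for its cap. Any improvement must therefore come from the *expected* cost. Here the answer depends on the covariance matrix.

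With one sign restriction, the expected cost cannot be removed. The same holds with any number of restrictions if their estimators are all correlated with the estimator of interest in the same direction. In these cases the standard CI is admissible, and a valid CI whose expected cost never exceeds $\Delta$ gains at most $C\Delta^{\nu}$ at any given point, for some $\nu>0$.

With two restrictions, the standard CI can be inadmissible. We give a condition, checked by one quadratic program, under which an explicit valid CI is strictly shorter in expectation at all parameter values. The condition holds in ordinary designs. One example is a lower bound for the last of three independent, equally precise normal means that are known to be increasing and concave. Either shape restriction alone leaves the standard CI admissible, but the two together do not.

The gain can be large. In a balanced $2^K$ factorial design with non-positive interactions between the treatment of interest and the others, inadmissibility begins at $K=3$. From $K=5$ on, we obtain a dominating 95% CI whose expected excess length at zero is of the optimal order $2^{-K/2}$ relative to the standard CI. It also keeps KM's cap of 1.695 on the realized critical value.

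### 1.1 Relationship with the Literature

Building on Armstrong and Kolesár (2018), KM prove that the standard one-sided CI is minimax for quantiles of excess length. They also find the CI that is best at zero when there is no limit on its length elsewhere. Neither result settles admissibility or the optimality of the compromise that KM recommend. The closest later work is Cox (2024), who constructs a *two-sided* CI under one inequality that is never longer than the standard CI. Our lower bound shows that his result has no one-sided counterpart, even in expectation.

Elliott, Müller and Watson (2015), Ketz (2018), Ketz, McCloskey and Scherer (2025) and Fry (2026) study the optimality or admissibility of *tests* near a boundary. The effect found here is not a uniform gain in power. Our CIs give up power against nearby alternatives and recover more than the loss against distant ones. Joshi (1969) and Kabaila, Giri and Leeb (2010) prove admissibility results for standard two-sided CIs without restrictions. Evans, Hansen and Stark (2005) study restrictions on the parameter of interest itself. The trade-off between a gain at one point and an increase in worst-case risk goes back to Hodges and Lehmann (1952) and Bickel (1984).

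Several of our tools are classical. The link between length and power is due to Pratt (1961). We condition on a sufficient statistic for the nuisance parameter, as in Moreira (2003) and Ketz (2018). We let the conditional level vary, as with the conditional error functions of Proschan and Hunsberger (1995). Dominating a procedure by a small perturbation follows Stein (1956), and the averaging in our lower bound is in the spirit of Blyth (1951). The final intersection with a short-regression bound is KM's idea.

### 1.2 Outline of Paper

Section 2 gives the intuition, the lower bounds and the dominating CIs in the normal model. Section 3 treats estimated variances, and Section 4 applies the results to factorial designs. All proofs are in Appendix A.

Inequalities between vectors and the positive part $x^+$ are taken element by element, and $|\cdot|$ is the Euclidean norm. We write $\phi$, $\Phi$ and $z_\xi$ for the standard normal density, distribution function and $\xi$-quantile, with $\bar\Phi=1-\Phi$. The $\mathcal N(0,A)$ density is $\phi_A$, the variable $Z$ is standard normal, and $\mathbf 1=(1,1)'$.

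## 2 Normal Means Problem

We observe

$$
\begin{pmatrix}Y_\beta\\ Y_\delta\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\beta\\ \delta\end{pmatrix},\Omega\right),\qquad \Omega=\begin{pmatrix}1&r'\\ r&S\end{pmatrix},\qquad \beta\in\mathbb R,\quad \delta\in[0,\infty)^k, \tag{1}
$$

where $\Omega$ is known and positive definite. Put $V=S-rr'$ and $\omega=r'S^{-1}r\in[0,1)$. Fix $\alpha\in(0,1/2)$ and let $z=z_{1-\alpha}$.

We identify a possibly randomized CI $[L,\infty)$ with its lower bound. It is *valid* if $P_{\beta,\delta}(L>\beta)\le\alpha$ for all $\beta$ and all $\delta\ge0$. Its expected excess length is

$$
R_L(\beta,\delta)=E_{\beta,\delta}(\beta-L)^+=\int_0^\infty P_{\beta,\delta}(L\le\beta-b)\,db. \tag{2}
$$

The standard bound $Y_\beta-z$ has constant expected excess length $R_0=(1-\alpha)z+\phi(z)$, which is about 1.666 for $\alpha=0.05$. It is *admissible* if no valid $L$ has $R_L\le R_0$ everywhere with strict inequality somewhere.

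KM report $E(\beta-L)$, without the positive part. That criterion rewards a CI for missing $\beta$ by a wide margin, so it is unsuitable for lower bounds over all CIs. Our constructions improve both criteria. We say that $L$ *dominates the standard CI* if it is valid and

$$
R_L(\beta,\delta)<R_0\quad\text{and}\quad E_{\beta,\delta}(\beta-L)<z\qquad\text{for all }\beta\in\mathbb R,\ \delta\ge0 .
$$

### 2.1 Basic Intuition

For a candidate value $\beta_0=\beta-b$, the statistic

$$
W=Y_\delta-r(Y_\beta-\beta_0)\sim\mathcal N(\delta-br,V) \tag{3}
$$

is independent of $Y_\beta$. Consider rejecting $\beta_0$ when the usual $p$-value $\bar\Phi(Y_\beta-\beta_0)$ falls below $\alpha+u(W)$, for a small function $u$. Let $\bar u(\mu)$ be the mean of $u$ under $\mathcal N(\mu,V)$. Validity requires $\bar u\le0$ on the non-negative orthant. To first order in $u$, the reduction in (2) is

$$
\int_0^\infty g(b)\,\bar u(\delta-br)\,db,\qquad g(b)=e^{bz-b^2/2}. \tag{4}
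$$

The ray $\delta-br$ starts inside the orthant, where it can only collect losses. It can collect gains only after it leaves.

With $k=1$ and $r>0$, every ray leaves at the origin. As $\delta$ grows, the weight $g$ falls ever more steeply across that point, and the losses eventually prevail.

Now take $k=2$ and $r=(1,-1)'$. The ray leaves at $(0,\delta_1+\delta_2)$, a point that moves with $\delta$. We can offset the decline in $g$ by making $\bar u$ decay much faster along the first axis than along the second. For example, let

$$
\bar u(\mu)\propto-\mu_1\exp\{-\tfrac12\mu_1^2-\tfrac12(2\mu_1+\mu_2)^2\}.
$$

The integrand in (4) is then $b-\delta_1$ times a positive multiple of a normal density in $b$ with mean $\delta_1+(z+\delta_2)/3$. The integral is positive for *every* $\delta\ge0$. However, $\bar u$ is a Gaussian smoothing of $u$ and cannot decay arbitrarily fast. The construction therefore needs $V$ to be small enough.

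### 2.2 Lower Bounds

Let $a$ minimize $\operatorname{Var}(Y_\beta-a'Y_\delta)$ over $a\ge0$. This is the vector selected by KM's search over subsets, because it equals the least squares coefficient vector on its own support. For $\gamma\in(0,\alpha)$, KM's lower bound is

$$
L^{KM}_\gamma=\max\{Y_\beta-z_{1-\alpha+\gamma},\ Y_\beta-a'Y_\delta-c_\gamma\},
$$

where $c_\gamma$ makes coverage exactly $1-\alpha$ when $a'\delta=0$.

**Proposition 1.** *Every valid $L$ with $L\ge Y_\beta-z_{1-\alpha+\gamma}$ satisfies $R_L(\beta,0)\ge R_{L^{KM}_\gamma}(\beta,0)$ for all $\beta$.*

For $\alpha=0.05$ and KM's choice $\gamma=0.005$, the expected excess length of $L_\gamma^{KM}$ tends to about $1.03R_0$ as $a'\delta\to\infty$. The next condition ensures that some cost of this kind is unavoidable.

**Condition A.** There exist $\bar\delta\ge r^+$ and $\bar b\ge0$ such that

$$
\chi\equiv\bar b^2+(\bar\delta-\bar br)'V^{-1}(\bar\delta-\bar br)<\frac{2}{1+\omega}.
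$$

**Theorem 1.** *Under Condition A, there exist $\nu>0$ and finite constants $C_\delta$ with the following property. If $\Delta\ge0$ and $L$ is valid with $R_L\le R_0+\Delta$ at all parameter values, then*

$$
R_L(\beta,\delta)\ge R_0-C_\delta\,\Delta^{\nu}\qquad\text{for all }\beta\in\mathbb R,\ \delta\ge0.
$$

*In particular, the standard CI is admissible. If $\chi\le1$, these conclusions remain true when finitely many unrestricted coordinates are appended to $\delta$ and $Y_\delta$, keeping $\Omega$ positive definite.*

The theorem imposes no equivariance or other structure on $L$. Its last sentence covers regression coefficients of unknown sign, such as an intercept.

**Proposition 2.** *Condition A holds with $\chi\le1$ in each of the following cases:*

*(i) $r\ge0$ or $r\le0$, which is always so when $k=1$;*

*(ii) $k=2$, $S$ is a correlation matrix with off-diagonal element $\varrho$, $r_1>0>r_2$, $r_1\ge\varrho r_2$ and $r_1^2+\varrho^2\le1$.*

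### 2.3 Dominating Confidence Intervals

Our CIs replace $z$ by a critical value that depends on $Y_\delta$. Given a function $u$, let

$$
L_u=Y_\beta-c,\qquad\text{where }c\text{ solves}\qquad \bar\Phi(c)=\alpha+u(Y_\delta-rc). \tag{5}
$$

For the functions used below the solution is unique and can be found by bisection.

**Condition I.** There exists $p\ge0$ with $p'r^+=1$ and $p'Sp<p'r$.

This can be checked by minimizing the convex function $p'Sp-p'r$ under linear constraints. It forces $r$ to have elements of both signs. Indeed, $p'r^+=1$ requires a positive element, and $r\ge0$ would give $p'Sp\ge(p'r)^2=1=p'r$.

**Algorithm No-Cost.** Take $p$ from Condition I. Let $q_j=p_j$ if $r_j>0$ and $q_j=0$ otherwise. Put

$$
h=r-Sp,\qquad A=I_k-\frac{pp'}{p'p}+\frac{hh'}{p'h},\qquad \kappa=\frac{z(1-p'r)}2,
$$

$$
f(w)=-\{q'(V+A)A^{-1}w+\kappa\}\,\frac{\phi_A(w)}{\phi_{V+A}(0)} .
$$

Report $L_u$ with $u=\epsilon f$. ∎

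**Theorem 2.** *Under Condition I, Algorithm No-Cost dominates the standard CI for all sufficiently small $\epsilon>0$.*

**Example: An Increasing and Concave Dose Response.** Let $\hat m_1,\hat m_2,\hat m_3$ be independent normal estimators of the mean responses at three equally spaced doses, with variances $v$, $v$ and $1$. Let $\beta=m_3$ and $\delta=(m_3-m_2,\ 2m_2-m_1-m_3)'\ge0$, so that $r=(1,-1)'$. If only one of the two restrictions is imposed, the standard CI is admissible by Proposition 2(i) and Theorem 1.

With both imposed, take $p=(1,2/5)'$. Then $p'Y_\delta=(3\hat m_3-\hat m_2-2\hat m_1)/5$, so $p'Sp=(9+5v)/25$ and $p'r=15/25$. The standard CI is therefore inadmissible for $v<1.2$, which includes equal variances.

In the other direction, $\omega=2/(v+2)$, and the choices $\bar\delta=(1,0)'$ and $\bar b=3/(v+2)$ give $\chi=(5v+1)/(v^2+2v)$. Condition A then holds if $2v^3+3v^2-13v-4>0$, and hence for all $v\ge2.1$. We do not determine the exact point between 1.2 and 2.1 at which admissibility begins: Conditions A and I are not complementary. ∎

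Theorem 2 does not say that the gain is large. For that we use two downward-biased estimators of $\beta$, the second at least twice as biased as the first.

**Condition I\*.** There exist $q,\tilde q\in\mathbb R^k$ with $0\le2q\le\tilde q$ and $q'r=\tilde q'r=1$ such that the covariance matrix $\Sigma$ of

$$
\hat\ell=(Y_\beta-q'Y_\delta,\ Y_\beta-\tilde q'Y_\delta)'
$$

has trace at most $1/3$.

The equalities $q'r=\tilde q'r=1$ say that $\hat\ell$ is uncorrelated with $Y_\beta$. Let $\tau=\sqrt{\Sigma_{22}}$.

**Algorithm No-Cost\*** (for $\alpha=0.05$). Put $A=I_2-\Sigma$ and

$$
f^*(x)=-(\det A)^{-1/2}\{(A^{-1}x)_1+\tfrac14\}\exp(-\tfrac12x'A^{-1}x),\qquad x\in\mathbb R^2 .
$$

Find the solution $L_1$ of

$$
\bar\Phi(Y_\beta-L_1)=0.05+0.004\,f^*(L_1\mathbf 1-\hat\ell).
$$

Report $L^*=\max\{L_1,\ \hat\ell_2-z_{0.999}\,\tau\}$. ∎

**Theorem 3.** *Let $\alpha=0.05$. Under Condition I\*, $L^*$ dominates the standard CI. Moreover, $L^*\ge Y_\beta-z_{0.955}$ in every sample, and*

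$$
R_{L^*}(\beta,\delta)\le 3.1\,\tau+\tilde q'\delta\qquad\text{for all }\beta\in\mathbb R,\ \delta\ge0 .
$$

Like KM's CI, $L^*$ intersects a long-regression bound with a short-regression bound, and its gain at $\delta=0$ tends to 100% as $\tau\to0$. The difference lies in how the first bound makes room for the errors of the second. KM's first bound over-covers by being longer than the standard one. The bound $L_1$ over-covers while being *shorter* in expectation at every parameter value.

By Proposition 1, $L^*$ cannot beat KM's recommended CI at $\delta=0$ itself. Its advantage is that it removes the expected cost elsewhere while respecting the same cap.

## 3 Finite Sample Problem with Estimated Variances

### 3.1 Implementation

Let $\hat\theta_n$ estimate a scalar $\theta$, with standard error $\hat s_n>0$. Let $\hat\ell_n$ estimate a vector $\ell=(\ell_1,\ell_2)'$ for which the sign restrictions imply $\theta-\ell_2\ge2(\theta-\ell_1)\ge0$. Let the positive semidefinite matrix $\widehat\Sigma_n$ estimate the covariance matrix of $\hat\ell_n$ divided by the variance of $\hat\theta_n$.

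To form the bound $L_n$, apply Algorithm No-Cost\* to $(\hat\theta_n/\hat s_n,\ \hat\ell_n/\hat s_n,\ \widehat\Sigma_n)$ and multiply the result by $\hat s_n$. If $\operatorname{tr}\widehat\Sigma_n>1/3$, use the standard bound instead.

### 3.2 Asymptotic Properties

Let $\Lambda$ index distributions that satisfy these inequalities. Assume that every subsequence of every sequence in $\Lambda$ has a further subsequence along which, for some constants $s_n>0$ and some positive definite $\Sigma$ with $\operatorname{tr}\Sigma<1/3$:

(i) $(\hat\theta_n-\theta,\ \hat\ell_n-\ell)/s_n\overset{d}{\to}\mathcal N(0,\operatorname{diag}(1,\Sigma))$;

(ii) $\hat s_n/s_n\overset{p}{\to}1$ and $\widehat\Sigma_n\overset{p}{\to}\Sigma$.

**Theorem 4.** *Under these assumptions, for every finite $m$,*

$$
\liminf_{n\to\infty}\inf_{\lambda\in\Lambda}P_\lambda(L_n\le\theta)\ge0.95,\qquad \limsup_{n\to\infty}\sup_{\lambda\in\Lambda}E_\lambda\min\left\{\frac{(\theta-L_n)^+}{\hat s_n},\,m\right\}\le R_0 .
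$$

In the next section, $\hat\theta_n$ and $\hat\ell_n$ come from disjoint treatment arms. The zero covariance in (i) then holds by design and does not require homoskedasticity.

## 4 Application to Sign-Restricted Factorial Designs

Consider $K\ge2$ binary treatments and the saturated regression

$$
y=\sum_{J\subseteq\{1,\dots,K\}}\theta_J\prod_{j\in J}T_j+\varepsilon ,
$$

with equal cell sizes and independent normal errors of known, common variance. The parameter of interest is $\beta=\theta_{\{1\}}$, the effect of the first treatment given alone. Its interactions are known to be non-positive: $\delta_J=-\theta_{\{1\}\cup J}\ge0$ for each non-empty $J\subseteq\{2,\dots,K\}$. All other coefficients are unrestricted.

When the treatments in $J$ are also given, the effect of the first treatment is

$$
\beta_J=\beta-\sum_{\emptyset\ne J'\subseteq J}\delta_{J'} .
$$

These $N=2^{K-1}$ effects are estimated by independent differences in cell means $\hat\beta_J$. We normalize their common variance to one, and $Y_\beta=\hat\beta_\emptyset$. Let $\hat\ell_1$ be the average of $\hat\beta_J$ over the $K-1$ singletons. Let $\hat\ell_2$ be the average over all $N-1$ non-empty sets.

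**Proposition 3.** *In this design:*

*(i) For $K=2$, the standard CI is admissible. This remains true if any one of $\pm\theta_{\{1\}},\pm\theta_{\{2\}},\pm\theta_{\{1,2\}}$ is the parameter of interest and arbitrary signs are imposed on one or both of the other two coefficients.*

*(ii) For $K\ge3$, the standard CI is inadmissible.*

*(iii) For $K\ge5$ and $\alpha=0.05$, Algorithm No-Cost\* dominates the standard CI, and its expected excess length at $\delta=0$ is at most $3.1/\sqrt{N-1}$. That of every valid CI is at least $R_0/\sqrt N$.*

Part (i) shows that a cost is unavoidable in the balanced $2\times2$ design that motivates KM. The two bounds in part (iii) differ by a factor of less than two. Table 1 evaluates them.

**Table 1.** Expected excess length at $\delta=0$ for $\alpha=0.05$. The standard CI has 1.666.

| $K$ | Lower bound for any valid CI | Upper bound for $L^*$ | Guaranteed reduction |
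|---|---|---|---|
| 5 | 0.416 | 0.801 | 51% |
| 6 | 0.294 | 0.557 | 66% |
| 8 | 0.147 | 0.276 | 83% |
| 10 | 0.073 | 0.138 | 91% |

## A Technical Appendix

Let $H_b(y)=\Phi(b+\Phi^{-1}(y))$ for $y\in[0,1]$. For $b>0$, the Neyman–Pearson lemma says that $H_b(y)$ is the largest power against $\mathcal N(b,1)$ of a test with size $y$ under $\mathcal N(0,1)$. The standard CI excludes $\beta-b$ with probability $H_b(\alpha)$. Define $D(b)=P_{\beta,\delta}(L>\beta-b)-H_b(\alpha)$. Whenever the expectations are finite,

$$
R_0-R_L(\beta,\delta)=\int_0^\infty D(b)\,db,\qquad z-E_{\beta,\delta}(\beta-L)=\int_{-\infty}^\infty D(b)\,db. \tag{6}
$$

**Proof of Proposition 1.** The first-order conditions for $a$ are $v\equiv Sa-r\ge0$ and $a'v=0$. The statistic $T=Y_\beta-a'Y_\delta$ has covariance $-v$ with $Y_\delta$. Its covariance with $Y_\beta$ is $1-a'r=\operatorname{Var}(T)>0$.

Fix $b>0$. Let $P_1$ be the law at $(\beta,0)$ and $P_0$ the law at $(\beta-b,\ bv/(1-a'r))$. The difference of their means is a positive multiple of the covariance of $(Y_\beta,Y_\delta)$ with $T$. Hence $dP_1/dP_0=\psi(T)$ for an increasing function $\psi>0$.

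Let $\varphi$ and $\varphi^*$ be the indicators of $\{L>\beta-b\}$ and $\{L^{KM}_\gamma>\beta-b\}$. Both equal one when $Y_\beta-z_{1-\alpha+\gamma}>\beta-b$. Elsewhere, $\varphi^*=1$ exactly when $T>t_0\equiv\beta-b+c_\gamma$. Thus $(\varphi^*-\varphi)(\psi(T)-\psi(t_0))\ge0$ everywhere. Since $a'v=0$, we have $E_0\varphi^*=\alpha\ge E_0\varphi$. Therefore

$$
E_1(\varphi^*-\varphi)\ge\psi(t_0)E_0(\varphi^*-\varphi)\ge0 .
$$

Integrating over $b$ in (2) completes the proof. ∎

**Lemma 1.** *(i) If $\eta>0$, $b\in\mathbb R$ and $|x|\le\eta\phi(z+\eta)$, then*

$$
H_b(\alpha+x)-H_b(\alpha)\ge g(b)\left\{x-\frac{|b|e^{\eta|b|}}{2\phi(z+\eta)}\,x^2\right\}.
$$

*(ii) If $b\ge0$ and $-\alpha\le x\le1-\alpha$, then with $c_\alpha=\pi(1/2-\alpha)$,*

$$
H_b(\alpha+x)-H_b(\alpha)\le g(b)x-c_\alpha\, b\,\phi(b)\,x^2 .
$$

**Proof.** With $\zeta=z_{1-y}$, differentiation gives

$$
H_b'(y)=e^{b\zeta-b^2/2},\qquad H_b''(y)=-b\,e^{b\zeta-b^2/2}/\phi(\zeta).
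$$

In particular, $H_b'(\alpha)=g(b)$.

(i) We have $\phi\ge\phi(z+\eta)$ on $[z-\eta,z+\eta]$. Hence $|\zeta-z|\le\eta$ for all $y$ between $\alpha$ and $\alpha+x$, and Taylor's theorem gives the claim.

(ii) We have $-H_b''\ge0$ on $(0,1)$ and $-H_b''\ge2\pi b\phi(b)$ on $(0,1/2]$. The amount by which $H_b(\alpha+x)$ falls below the tangent at $\alpha$ is

$$
\int_0^{|x|}(|x|-s)\{-H_b''(\alpha+s\operatorname{sgn}x)\}\,ds .
$$

Keeping only $s\le(1/2-\alpha)|x|$ shows that this is at least $2\pi b\phi(b)(1/2-\alpha)x^2/2$. ∎

**Proof of Theorem 1.** Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$, $\Omega$, $\bar\delta$ and $\bar b$.

The hypotheses are invariant under translation of $\beta$, so it suffices to bound the gain at $\beta=0$. It also suffices to treat $0<\Delta\le e^{-1}$. The case $\Delta=0$ follows by letting $\Delta\downarrow0$, and larger $\Delta$ is covered by enlarging $C_\delta$, since the gain never exceeds $R_0$. Define $t\ge1$ by $\Delta=e^{-t^2/(1+\omega)}$.

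*Step 1: conditional levels.* Put

$$
u_{\beta_0}(w)=P\{L(\beta_0+Z,\ w+rZ)>\beta_0\}-\alpha\in[-\alpha,1-\alpha].
$$

By (3), validity means that

$$
\int u_{\beta_0}(w)\phi_V(w-\mu)\,dw\le0\qquad\text{for all }\beta_0\in\mathbb R,\ \mu\ge0. \tag{7}
$$

Apply the Neyman–Pearson lemma conditionally on $W$, and then Lemma 1(ii) and (6). This gives

$$
R_0-R_L(\beta,\delta)\le\int_0^\infty\!\!\int\{g(b)u_{\beta-b}(w)-c_\alpha b\phi(b)u_{\beta-b}(w)^2\}\,\phi_V(w-\delta+br)\,dw\,db. \tag{8}
$$

Take $\delta=t\bar\delta$. The left side is at least $-\Delta$. Since $\bar\delta\ge r^+$, we have $t\bar\delta-br\ge0$ for $0\le b\le t$. By (7), the linear term contributes a non-positive amount over this range of $b$, and we drop it there.

Now average over $\beta$ with density $\frac12e^{-|\beta|}$, and let

$$
U(w)=\tfrac12\int e^{-|\beta_0|}\,|u_{\beta_0}(w)|\,d\beta_0\in[0,1].
$$

For $b\ge0$, the ratio $e^{-|\beta_0+b|}/e^{-|\beta_0|}$ lies in $[e^{-b},e^{b}]$. Together with Jensen's inequality, this gives

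$$
c_\alpha Q\le\Delta+\sqrt{2\pi}\,E\big[U(W)e^{(z+1)B}1\{B>t\}\big],\qquad Q\equiv E\big[U(W)^2Be^{-B}1\{B>0\}\big],
$$

where $(B,W)$ has joint density $\phi(b)\phi_V(w-t\bar\delta+br)$.

*Step 2: an upper bound on $Q$.* Given $W$, the variable $B$ is $\mathcal N(\xi,1-\omega)$, where $\xi=r'S^{-1}(t\bar\delta-W)\sim\mathcal N(0,\omega)$. With expectations taken over $B\sim\mathcal N(y,1-\omega)$, define

$$
m(y)=E\big[Be^{-B}1\{B>0\}\big],\qquad n(y)=E\big[e^{(z+1)B}1\{B>t\}\big].
$$

By the Cauchy–Schwarz inequality, $c_\alpha Q\le\Delta+\{2\pi Q\,E[n(\xi)^2/m(\xi)]\}^{1/2}$. Hence

$$
Q\le C\Delta+C\,E[n(\xi)^2/m(\xi)] .
$$

For $y\ge0$, restricting to $1\le B-y\le2$ shows that $m(y)\ge ce^{-y}$. For $y<0$, the ratio of the $\mathcal N(y,1-\omega)$ density to the $\mathcal N(0,1-\omega)$ density is decreasing in $b$, and its value $\rho_y$ at $b=1$ is at most one. So $n(y)\le\rho_y\,n(0)$, and restricting to $0<B<1$ gives $m(y)\ge c\rho_y$. In both cases,

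$$
n(y)^2/m(y)\le Ce^{y^+}n(y^+)^2 .
$$

Let $\lambda=t/(1+\omega)$ and $\lambda_1=\lambda+z+1$. From $1\{B>t\}\le e^{\lambda(B-t)}$ we get

$$
n(y)\le\exp\{-\lambda t+\lambda_1y+\lambda_1^2(1-\omega)/2\}.
$$

Also, $Ee^{s\xi^+}\le2e^{s^2\omega/2}$ for $s\ge0$. Therefore

$$
E[n(\xi)^2/m(\xi)]\le\exp\{-2\lambda t+\lambda^2(1+\omega)+Ct\},\qquad\text{and so}\qquad Q\le\exp\Big\{-\frac{t^2}{1+\omega}+Ct\Big\}.
$$

*Step 3: $U$ is small on a large ball.* Fix $\chi'$ with $\chi<\chi'<2/(1+\omega)$. Choose $\rho>0$ so that

$$
\bar b^2+(\bar\delta-\bar br-v)'V^{-1}(\bar\delta-\bar br-v)\le\chi'\qquad\text{for all }|v|\le\rho .
$$

On the set where $1\le b-t\bar b\le2$ and $|w|\le\rho t$, we then have

$$
be^{-b}\phi(b)\phi_V(w-t\bar\delta+br)\ge e^{-\chi't^2/2-Ct}.
$$

Restricting $Q$ to this set and using Step 2 yields

$$
\int_{|w|\le\rho t}U(w)^2\,dw\le\exp\Big\{-\Big(\frac1{1+\omega}-\frac{\chi'}2\Big)t^2+Ct\Big\}\le Ce^{-ct^2}. \tag{9}
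$$

*Step 4: conclusion.* Fix any $\delta\ge0$. The quadratic form $b^2+(w+br)'V^{-1}(w+br)$ is positive definite in $(b,w)$. Hence $e^bg(b)\phi_V(w-\delta+br)\le C_\delta e^{-c|w|^2}$ for all $b$ and $w$. By (8),

$$
R_0-R_L(0,\delta)\le2C_\delta\int U(w)e^{-c|w|^2}\,dw .
$$

Use (9) and the Cauchy–Schwarz inequality on $\{|w|\le\rho t\}$, and $U\le1$ on its complement. The integral is at most $Ce^{-ct^2}$, which equals $C\Delta^{\nu}$ for $\nu=c(1+\omega)$.

Finally, suppose that unrestricted coordinates are appended. The old $V$ is a principal submatrix of the new one. Choosing the new elements of $\bar\delta$ to minimize the quadratic form in Condition A therefore leaves $\chi$ unchanged. If $\chi\le1$, then $\chi<2/(1+\omega)$ for the new $\omega$ as well. The inequality $\bar\delta\ge r^+$ was used only to keep $t\bar\delta-br$ in the parameter space for $0\le b\le t$, so it is not needed for the new coordinates. The proof then applies as written. ∎

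**Proof of Proposition 2.** Take $\bar\delta=r^+$ and $\bar b=r'S^{-1}\bar\delta$. Then $\bar\delta-\bar br=VS^{-1}\bar\delta$, and so $\chi=\bar\delta'S^{-1}\bar\delta$. If $r\le0$, then $\bar b=\chi=0$. If $r\ge0$, then $\bar b=\chi=\omega<1$. In case (ii),

$$
\bar b=\frac{r_1(r_1-\varrho r_2)}{1-\varrho^2}\ge0,\qquad \chi=\frac{r_1^2}{1-\varrho^2}\le1 .
$$

In every case $\chi\le1<2/(1+\omega)$. ∎

The proofs of Theorems 2 and 3 share the following two lemmas.

**Lemma 2.** *Let $u$ be continuously differentiable, with $\sup|u|\le\eta\phi(z+\eta)$ and $\sup|r'\nabla u|<\phi(z+\eta)$ for some $\eta>0$. Then (5) has a unique solution $c$, which lies in $[z-\eta,z+\eta]$. For every $b\in\mathbb R$, with $W$ as in (3),*

$$
P_{\beta,\delta}(L_u>\beta-b)=E\,H_b(\alpha+u(W)).
$$

**Proof.** The function $x\mapsto\bar\Phi(x)-\alpha-u(Y_\delta-rx)$ is positive for $x<z-\eta$ and negative for $x>z+\eta$. In between, its derivative $-\phi(x)+r'\nabla u$ is negative. So it has a single zero $c$, and it is negative exactly when $x>c$.

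Taking $x=Y_\beta-\beta_0$ shows that $L_u>\beta_0$ if and only if $\bar\Phi(Y_\beta-\beta_0)<\alpha+u(W)$. The formula follows because $Y_\beta-\beta_0\sim\mathcal N(b,1)$ is independent of $W$. ∎

**Lemma 3.** *Let $M$ be positive semidefinite, $F(\mu)=e^{-\mu'M\mu/2}$ and $s^2=1/(1+r'Mr)$. Let $0\le q\le s^2Mr$, $q'r=1$ and $\epsilon,\kappa,\Gamma>0$. Suppose that $u=\epsilon f$ satisfies the conditions of Lemma 2 and that, for $W\sim\mathcal N(\mu,V)$ with $\mu=\delta-br$, all $\delta\ge0$ and all $b\in\mathbb R$:*

*(a) $Ef(W)=-(q'\mu+\kappa)F(\mu)$;*

*(b) $|b|e^{\eta|b|}\,Ef(W)^2\le2\phi(z+\eta)\,\Gamma F(\mu)$;*

*(c) $\kappa+\epsilon\Gamma<s^2z$.*

*Then $P_{\beta,\delta}(L_u>\beta)\le\alpha-\epsilon\kappa F(\delta)$, and $L_u$ dominates the standard CI.*

**Proof.** Lemma 2 at $b=0$ and (a) give $P_{\beta,\delta}(L_u>\beta)=\alpha-\epsilon(q'\delta+\kappa)F(\delta)$, which proves the first claim. For general $b$, Lemma 2, Lemma 1(i), (a) and (b) give

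$$
D(b)\ge\underline D(b)\equiv\epsilon\,g(b)F(\delta-br)\,(b-q'\delta-\kappa-\epsilon\Gamma).
$$

Completing the square shows that $g(b)F(\delta-br)$ is a positive multiple of a normal density in $b$ with mean

$$
s^2(z+r'M\delta)\ge s^2z+q'\delta .
$$

By (c), $\int_{-\infty}^\infty\underline D>0$. Since $\underline D(b)<0$ for $b<0$, we also have $\int_0^\infty\underline D>0$. Now apply (6). ∎

**Proof of Theorem 2.** Condition I says that $p'h>0$, so $A$ is positive semidefinite. If $x'Ax=0$, then $x$ is parallel to $p$ and orthogonal to $h$, so $x=0$. Thus $A$ is positive definite.

Since $Ap=h$, we have $(V+A)p=(1-p'r)r$. Multiplying by $p'$ and using $p'r>0$ shows that $p'r<1$. With $M=(V+A)^{-1}$, it follows that $s^2=1-p'r$ and $s^2Mr=p\ge q\ge0$. Also, $q'r=p'r^+=1$ and $\kappa=s^2z/2$.

For $W\sim\mathcal N(\mu,V)$ we have $E\phi_A(W)=\phi_{V+A}(\mu)$. Differentiating in $\mu$ gives $E[A^{-1}W\phi_A(W)]=M\mu\,\phi_{V+A}(\mu)$. These two identities imply (a).

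Next, $f(w)^2\le C\exp(-\frac34w'A^{-1}w)$. Hence, for some positive constants $C$ and $c$,

$$
Ef(W)^2\le C\exp\{-\tfrac12\mu'(V+\tfrac23A)^{-1}\mu\}\le CF(\mu)e^{-c|\mu|^2}.
$$

Choose $i$ and $j$ with $r_i>0>r_j$. If $\mu=\delta-br$ with $\delta\ge0$, then $\mu_j\ge|b||r_j|$ for $b\ge0$, and $\mu_i\ge|b|r_i$ for $b\le0$. So $|b|e^{|b|}e^{-c|\mu|^2}$ is bounded, and (b) holds with $\eta=1$ and some finite $\Gamma$.

Both $f$ and $\nabla f$ are bounded. The conditions of Lemma 2 and (c) therefore hold for all small $\epsilon$, and Lemma 3 applies. ∎

**Proof of Theorem 3.** The bound $L_1$ equals $L_u$ for $u=\epsilon f$, where $f(w)=f^*(q'w,\tilde q'w)$ and $\epsilon=0.004$. We apply Lemma 3 with $M=qq'+\tilde q\tilde q'$, $\kappa=1/4$ and $\eta=0.06$. Then $s^2=1/3$, $s^2Mr=(q+\tilde q)/3\ge q$ and $\phi(z+\eta)>0.093$.

*Condition (a).* If $W\sim\mathcal N(\mu,V)$, then $(q'W,\tilde q'W)'\sim\mathcal N(m,\Sigma)$ with $m=(q'\mu,\tilde q'\mu)'$, and $F(\mu)=e^{-|m|^2/2}$. We have $f^*=2\pi(\partial_1\phi_A-\kappa\phi_A)$ and $A+\Sigma=I_2$. Hence $Ef(W)=-(m_1+\kappa)e^{-|m|^2/2}$, which is (a).

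*The conditions of Lemma 2.* The trace condition gives $\Sigma\preceq\frac13I_2$, $A\succeq\frac23I_2$ and $\det A\ge\frac23$. With $c_0=\sqrt{3/2}$ and $\rho=(x'A^{-1}x)^{1/2}$,

$$
|f^*(x)|\le(\det A)^{-1/2}(c_0\rho+\tfrac14)e^{-\rho^2/2}\le c_0(c_0e^{-1/2}+\tfrac14)<1.22, \tag{10}
$$

$$
|\mathbf 1'\nabla f^*(x)|\le\sqrt2\,c_0^2\,(c_0+c_0\rho^2+\rho/4)\,e^{-\rho^2/2}<4 .
$$

So $\sup|u|<0.005<\eta\phi(z+\eta)$ and $\sup|r'\nabla u|\le0.016<\phi(z+\eta)$. The first of these bounds and (5) also give $L_1\ge Y_\beta-z_{0.955}$.

*Conditions (b) and (c).* Since $\rho e^{-\rho^2/8}\le2e^{-1/2}$, the first inequality in (10) gives $f^*(x)^2\le3.02(\det A)^{-1}e^{-3\rho^2/4}$. Put $G=\frac23A+\Sigma=\frac23I_2+\frac13\Sigma$, so that $\frac23I_2\preceq G\preceq\frac79I_2$. Gaussian integration gives

$$
Ef(W)^2\le\frac{3.02}{\det A}\left\{\frac{\det(\frac23A)}{\det G}\right\}^{1/2}e^{-m'G^{-1}m/2}\le3.7\,F(\mu)\,e^{-|m|^2/7}.
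$$

For $\mu=\delta-br$ with $\delta\ge0$, we have $m_2-2m_1\ge b$ and $m_1\ge-b$. Thus $|m|^2\ge b^2/5$ for either sign of $b$. Using $|b|\le5e^{|b|/5-1}$,

$$
|b|\,e^{0.06|b|-b^2/35}\le5\exp(35\cdot0.13^2-1)<3.33 .
$$

Because $3.7\times3.33/0.186<67$, (b) holds with $\Gamma=67$. Condition (c) holds because $0.25+0.268<0.548<z/3$.

By Lemma 3, $L_1$ dominates the standard CI, and $P_{\beta,\delta}(L_1>\beta)\le0.05-0.001F(\delta)$.

*The intersection.* Let $L_2=\hat\ell_2-z_{0.999}\tau$ and $d=\tilde q'\delta\ge0$. For $x,y\ge0$ we have $\bar\Phi(x+y)\le\bar\Phi(x)e^{-y^2/2}$. Since $\tau^2\le1/3$ and $0\le q'\delta\le d/2$,

$$
P_{\beta,\delta}(L_2>\beta)=\bar\Phi(z_{0.999}+d/\tau)\le0.001e^{-3d^2/2}\le0.001F(\delta).
$$

The union bound shows that $L^*=\max\{L_1,L_2\}$ is valid. It dominates the standard CI because $L^*\ge L_1$. Finally,

$$
R_{L^*}\le R_{L_2}\le d+\tau E(z_{0.999}-Z)^+\le d+3.1\tau .\qquad∎
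$$

**Proof of Theorem 4.** For each of the two claims, take a sequence in $\Lambda$ and a subsequence along which the limit inferior or superior is attained. Pass to a further subsequence on which (i) and (ii) hold and $(\theta\mathbf 1-\ell)/s_n\to d\in[0,\infty]^2$, where $d_2\ge2d_1$. With probability tending to one, $\operatorname{tr}\widehat\Sigma_n<1/3$.

The algorithm is translation equivariant. The root in Lemma 2 depends continuously on the data and on $\Sigma$, because the defining function is continuous and changes sign strictly there. Hence $(\theta-L_n)/\hat s_n$ is a continuous function of $(\hat\theta_n-\theta)/\hat s_n$, $(\hat\ell_n-\theta\mathbf 1)/\hat s_n$ and $\widehat\Sigma_n$.

Suppose that $d_2<\infty$. Then this quantity converges in distribution to $\beta-L^*$, computed from independent $Y_\beta\sim\mathcal N(\beta,1)$ and $\hat\ell\sim\mathcal N(\beta\mathbf 1-d,\Sigma)$. This is model (1) with

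$$
Y_\delta=(Y_\beta-\hat\ell_1,\ 2\hat\ell_1-\hat\ell_2-Y_\beta)',\qquad \delta=(d_1,\ d_2-2d_1)'\ge0 .
$$

Condition I\* holds with $q=(1,0)'$ and $\tilde q=(2,1)'$. The limit has no atoms, since $L^*$ is $Y_\beta$ minus a function of $Y_\delta$. Both claims follow from Theorem 3.

Suppose instead that $d_2=\infty$. Then $(\hat\theta_n-\hat\ell_{2,n})/\hat s_n\to\infty$ in probability, so the second term in the maximum is inactive with probability tending to one. By (10), $f^*$ vanishes at infinity uniformly in $\Sigma$, so the critical value converges in probability to $z$. The limit is distributed as $z-Z$, and both claims again hold. ∎

**Proof of Proposition 3.** (i) The three pairwise correlations between the coefficient estimators have absolute values $1/2$, $1/\sqrt2$ and $1/\sqrt2$. Standardize the estimators. If $r$ does not have elements of both signs, Proposition 2(i) applies. Otherwise, label the restrictions so that $r_1>0>r_2$. Then $r_1\ge1/2\ge|\varrho r_2|$ and $r_1^2+\varrho^2\le1$, so Proposition 2(ii) applies. Since $\chi\le1$, Theorem 1 also covers CIs that use the estimators of the unrestricted coefficients.

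(ii) The estimators of $\delta_{\{2\}}$, $\delta_{\{3\}}$ and $\delta_{\{2,3\}}$ are

$$
\hat\beta_\emptyset-\hat\beta_{\{2\}},\qquad \hat\beta_\emptyset-\hat\beta_{\{3\}},\qquad -\hat\beta_\emptyset+\hat\beta_{\{2\}}+\hat\beta_{\{3\}}-\hat\beta_{\{2,3\}} .
$$

Their covariances with $Y_\beta$ are $1$, $1$ and $-1$. Let $p$ put weights $1/2$, $1/2$ and $3/8$ on them and zero elsewhere. Then $p'r^+=1$, $p'r=5/8$ and

$$
p'Y_\delta=\tfrac18\big(5\hat\beta_\emptyset-\hat\beta_{\{2\}}-\hat\beta_{\{3\}}-3\hat\beta_{\{2,3\}}\big).
$$

Thus $p'Sp=9/16<5/8$, and Theorem 2 applies.

(iii) The estimator $\hat\ell_1$ corresponds to $q_J=1/(K-1)$ for singletons and $q_J=0$ otherwise. The estimator $\hat\ell_2$ corresponds to $\tilde q_J=2^{-|J|}N/(N-1)$. For $K\ge5$ and $|J|=1$ we have $\tilde q_J>1/2\ge2q_J$, so $0\le2q\le\tilde q$. Both estimators are independent of $\hat\beta_\emptyset$, so $q'r=\tilde q'r=1$. Also,

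$$
\operatorname{tr}\Sigma=\frac1{K-1}+\frac1{N-1}\le\frac14+\frac1{15}<\frac13 .
$$

Theorem 3 applies with $\tau=1/\sqrt{N-1}$.

For the lower bound, start from any point with $\delta=0$. Lower every cell mean with $T_1=1$ by $b/2$, and raise every other cell mean by $b/2$. This changes $\beta$ to $\beta-b$ and leaves $\delta=0$. The likelihood ratio depends only on the average of the $N$ estimators $\hat\beta_J$, which has variance $1/N$. By the Neyman–Pearson lemma, every valid $L$ satisfies $P(L\le\beta-b)\ge\Phi(z-b\sqrt N)$ at the starting point. Integrating over $b>0$ gives $R_0/\sqrt N$. ∎
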